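# When mixed flow covers give the convex hull of constant capacity flows on a path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wolsey and Yaman showed that flow cover inequalities describe the convex hull of constant capacity fixed charge flows on a path when the stocks are bounded on one side and all bounds have the same residue modulo the capacity. We weaken these hypotheses by mixing flow covers over several rounded copies of the path. The resulting inequalities give the convex hull with lower and upper bounds together, provided the residues take at most one nonzero value. For upper bounds alone they also give it with any number of residues, provided these are nonincreasing and only inflows have setups, or nondecreasing and only outflows have setups.

The first condition is best possible: every residue sequence violating it occurs in an instance whose hull cannot be described with coefficients $0,\pm1$ on the flows. With setups in one direction, the same holds for sequences violating both applicable conditions, once residues (including that of the zero initial stock) may be repeated. Finally, we prove the conjecture of Wolsey and Yaman on lot-sizing with sales and constant stock bounds.

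**Keywords** Flow cover inequalities · Mixing · Lot-sizing with sales · Convex hull · Extended formulation

**Mathematics Subject Classification** 90C11 · 90B30

## 1 Introduction

This paper asks for which right-hand sides the convex hull of a constant capacity flow set on a path is given by inequalities of flow cover type. We scale the flows so that the capacity is 1, and call $v-\lfloor v\rfloor$ the *residue* of a real number $v$. We write $[k,l]=\{k,\dots,l\}$ for integers $k,l$, and $x(T)=\sum_{j\in T}x_j$.

The path has nodes $1,\dots,n$. Each arc $j\in N=N^+\cup N^-$ is attached to a node $t(j)$. It is an inflow, with sign $\epsilon_j=1$, if $j\in N^+$, and an outflow, with $\epsilon_j=-1$, if $j\in N^-$. The sets $N_t,N_t^+,N_t^-$ consist of the corresponding arcs with $t(j)\le t$.

The arcs in a set $S\subseteq N$ have setup variables $z_j$, and for them we put $u_j=z_j$. For $j\notin S$, $u_j$ is a nonnegative integer or $\infty$. Given possibly infinite bounds $a_t\le b_t$, let $X$ be the set of $(x,z)$ satisfying
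$$
a_t\le x(N_t^+)-x(N_t^-)\le b_t\quad t\in[1,n],\qquad 0\le x\le u,\qquad z\in\{0,1\}^S. \tag{1}
$$
We set $a_0=b_0=0$. In lot-sizing terms, inflows are production, outflows are sales and $s_t=x(N_t^+)-x(N_t^-)$ is the stock. This is the model of Wolsey and Yaman [14], except that we also allow finite capacities on arcs without setups.

Let $X_\le$ denote the case in which every $a_t$ with $t\ge1$ is $-\infty$ and every $b_t$ is finite. When $S=N$, each row of $X_\le$ defines a single node flow set, with flow cover inequalities
$$
x(T)-(1-\lambda)z(T)\le\lambda\lfloor b_t\rfloor+x(N_t^-\setminus V)+\lambda z(V), \tag{2}
$$
where $T\subseteq N_t^+$, $V\subseteq N_t^-$ and $\lambda=\lceil b_t\rceil-b_t$.

The earlier work closest to ours falls into three groups.

1. *One node.* Padberg et al. [11] proved that (2) gives the convex hull when there are no outflows. Atamtürk [1] treated outflows with unbounded integer setup variables. Grobben et al. [8] recently gave a tight extended formulation for one row with uniform variable lower and upper bounds.

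2. *Paths.* The main theorem of Wolsey and Yaman [14, Theorem 1] states that, for $S=N$, the linear relaxation and (2) describe $\operatorname{conv}(X_\le)$ if all $b_t$ have the same residue. They also treat a single node with two bounds, lot-sizing with unrestricted sales, $a_t=0$ and a common residue, and discrete lot-sizing. They leave a conjecture for constant bounds $a<0<b$. Valid inequalities for general data on three-partitions and on paths are given in [2, 3].

3. *Lot-sizing with demands.* The uncapacitated hull is due to Barany et al. [4]. For constant capacities, Pochet and Wolsey [12] gave an extended formulation of size $O(n^3)$ and the $(k,l,S,I)$ inequalities. The latter are instances of the mixing procedure of Günlük and Pochet [9].

In Sect. 2 we define *mixed flow cover inequalities*, which are valid for all data and can be separated by one minimum cut computation. We then prove the following.

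1. They describe $\operatorname{conv}(X)$, for any $S$, if the residues of the finite bounds take at most one nonzero value (Theorem 1). This contains [14, Theorem 1]. It also covers the lot-sizing set of [14, Theorem 3] and its extension to sales with setups.

2. They describe $\operatorname{conv}(X_\le)$ if $S\subseteq N^+$ and the residues are nonincreasing, or if $S\subseteq N^-$ and they are nondecreasing (Theorem 2). Here all $n$ residues may differ.

3. For $X_\le$ with $S=N$, the first condition characterizes the residue sequences for which inequalities with flow coefficients $0,\pm1$ suffice in every instance. With setups in one direction, the two conditions together do so up to repetition of residues (Theorem 3).

4. The conjecture of [14, Sect. 6] is true (Theorem 4).

Several of our tools are known. Rounding all variables with a common shift underlies the formulations of Conforti et al. [5] for dual network sets, and our inequalities are of the mixing type of [9, 12]. We also use Edmonds' greedy theorem [6]. The contribution is to determine when the resulting relaxation is exact.

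## 2 A relaxation of conv(X)

### 2.1 An extended formulation

Let $0=\theta_0<\theta_1<\dots<\theta_m=1$, where the interior points are the numbers $1-r$ with $r$ a nonzero residue of a finite bound. For $i\in[1,m]$ put
$$
\lambda_i=\theta_i-\theta_{i-1},\qquad a_t^i=\lfloor a_t+\theta_{i-1}\rfloor,\qquad b_t^i=\lfloor b_t+\theta_{i-1}\rfloor ,
$$
leaving infinite bounds unchanged. We call $i$ a *layer*. Let $P$ be the projection on $(x,z)$ of the system
$$
x=\sum_{i=1}^m\lambda_ix^i,\qquad 0\le z\le1, \tag{3}
$$
$$
a_t^i\le x^i(N_t^+)-x^i(N_t^-)\le b_t^i,\qquad 0\le x^i\le u\qquad i\in[1,m],\ t\in[1,n]. \tag{4}
$$

**Proposition 1** *$X$ is the set of points of $P$ with $z$ integral.*

*Proof* We use the identity $\int_0^1\lfloor v+\theta\rfloor\,d\theta=v$. The rounded bounds $\lfloor a_t+\theta\rfloor$ and $\lfloor b_t+\theta\rfloor$ are constant for $\theta_{i-1}\le\theta<\theta_i$. Hence $\sum_i\lambda_ia^i_t=a_t$ and $\sum_i\lambda_ib_t^i=b_t$, so every point of $P$ with $z$ integral lies in $X$.

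Conversely, let $(x,z)\in X$. Number the arcs in nondecreasing order of $t(j)$ and put $\psi_j=\sum_{l\le j}\epsilon_lx_l$. For $0\le\theta<1$ define
$$
x_j(\theta)=\epsilon_j\big(\lfloor\psi_j+\theta\rfloor-\lfloor\psi_{j-1}+\theta\rfloor\big).
$$
Then $0\le x_j(\theta)\le\lceil x_j\rceil\le u_j$ and $\int_0^1x(\theta)\,d\theta=x$. The stock of $x(\theta)$ at node $t$ is $\lfloor s_t+\theta\rfloor$. Taking $x^i$ to be the average of $x(\theta)$ over $\theta_{i-1}\le\theta<\theta_i$ gives a solution of (3)–(4). ∎

**Observation 1** *To prove $P=\operatorname{conv}(X)$ we may assume that $u$ is finite.* Indeed, a given solution of (3)–(4) remains feasible when the infinite $u_j$ are replaced by a large integer, and this only shrinks $X$.

### 2.2 Projection

For $U\subseteq[1,n]$, let $N(U)$ be the set of arcs attached to nodes of $U$, and let $N^-(U)=N(U)\cap N^-$. Put
$$
\kappa^i(U)=\sum_{[k,l]}(b_l^i-a_{k-1}^i),
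$$
where the sum runs over the maximal intervals of $U$. For $T\subseteq N^+$, $L\subseteq N^-$ and $U_1,\dots,U_m\subseteq[1,n]$, consider
$$
x(T)-x(L)\le\sum_{i=1}^m\lambda_i\Big(\kappa^i(U_i)+u\big(T\setminus N(U_i)\big)+u\big(N^-(U_i)\setminus L\big)\Big). \tag{5}
$$
A second family is obtained by exchanging $N^+$ with $N^-$ and replacing $(a_t^i,b_t^i)$ by $(-b_t^i,-a_t^i)$. The members of the two families with finite right-hand side are the *mixed flow cover inequalities*.

**Proposition 2** *$P$ is described by $0\le z\le1$ and the mixed flow cover inequalities. They can be separated by one minimum cut computation in a network with $O(m(n+|N|))$ arcs.*

*Proof* Fix $(x,z)$ with $0\le z\le1$. Take a node $j$ with supply $\epsilon_jx_j$ for each $j\in N$, nodes $(i,t)$ with supply zero, and a root $o$ with supply $-s_n$. Identify each $(i,n+1)$ with $o$. For every layer $i$ there are two kinds of arcs:

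- an arc from $j$ to $(i,t(j))$, with bounds $0$ and $\lambda_iu_j$ if $j\in N^+$, and bounds $-\lambda_iu_j$ and $0$ if $j\in N^-$;
- an arc from $(i,t)$ to $(i,t+1)$, with bounds $\lambda_ia_t^i$ and $\lambda_ib_t^i$.

Placing $\lambda_i\epsilon_jx_j^i$ on the arcs of the first kind identifies the solutions of (3)–(4) with the feasible flows.

The capacity of a node set is the sum of the upper bounds on leaving arcs minus the sum of the lower bounds on entering arcs. By Hoffman's theorem [13, Chap. 11], a feasible flow exists if and only if no node set has supply exceeding its capacity. For the set $T\cup L\cup\{(i,t):t\in U_i\}$ this condition is (5). The complements of these sets give the second family. ∎

For $X_\le$, the right-hand side of (5) is finite only if each $U_i$ equals $[1,t_i]$ for some $t_i\in[0,n]$. The second family reduces to bounds on $x$. Thus $P$ is described by $0\le x\le u$, $z\le 1$ and
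$$
x(T)-x(L)\le\sum_{i=1}^m\lambda_i\Big(b^i_{t_i}+u(T\setminus N_{t_i})+u(N^-_{t_i}\setminus L)\Big). \tag{6}
$$

We will need the following standard fact. It says that the supply vectors of a network form a base polyhedron, on which the greedy algorithm is optimal [6], [7, Sects. 2 and 3].

**Lemma 1** *Consider a network with bounds on the arc flows and a set $E$ of terminals. Let $D\subseteq\mathbb R^E$ be the set of supply vectors of feasible flows that are conserved outside $E$. Suppose $D$ is nonempty and bounded. Then $g(A)=\max_{\xi\in D}\xi(A)$ is the least capacity of a node set that meets $E$ exactly in $A$, and for every $w\in\mathbb R^E$,*
$$
\max_{\xi\in D}w\xi=\int_{-\infty}^{\infty}g(\{e:w_e>\pi\})\,d\pi .
$$

## 3 Convex hull results with setups in both directions

**Theorem 1** *Suppose there is a number $r$ such that every finite $a_t$ and $b_t$ has residue $0$ or $r$. Then $\operatorname{conv}(X)$ is described by $0\le z\le1$ and the mixed flow cover inequalities. It is a linear image of a network flow polyhedron with $O(n+|N|)$ arcs.*

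*Proof* There are at most two layers. Introduce stocks $s_t^i$, with $s_0^i=0$, and slacks $e_j^i\ge0$. The constraints on $(x^1,\dots,x^m,z)$ become integral bounds on single variables together with the equations
$$
(-1)^i\Big(s^i_{t-1}+\sum_{j:\,t(j)=t}\epsilon_jx_j^i-s_t^i\Big)=0\qquad i\in[1,m],\ t\in[1,n],
$$
$$
(-1)^i\epsilon_j\big(z_j-x_j^i-e_j^i\big)=0\qquad i\in[1,m],\ j\in S.
$$
Each variable occurs at most twice, with coefficients $+1$ and $-1$ if it occurs twice. For $z_j$ this uses $m\le2$. Hence the system is a network flow system with integral data.

When $u$ is finite it defines a polytope with integral vertices. By Proposition 1, the map in (3) sends these vertices into $X$. So $P=\operatorname{conv}(X)$, and Observation 1 and Proposition 2 complete the proof. ∎

The main theorem of [14] is now a short consequence.

**Corollary 1** (Wolsey and Yaman) *If $S=N$ and $b_1,\dots,b_n$ have a common residue $r>0$, then the linear relaxation and (2) describe $\operatorname{conv}(X_\le)$.*

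*Proof* Here $\lambda_1=\lambda=1-r$, and $b_t^2=b_t^1+1$ for $t\ge1$. Fix $z,T,L$. Among the indices in $[1,n]$, the same $t$ minimizes the bracket of (6) in both layers. If $t$ is at least as good as $0$ in layer 2, it is also so in layer 1. Hence a strongest choice of $(t_1,t_2)$ is $(0,0)$, $(t,t)$ or $(t,0)$.

The first two choices are implied by the linear relaxation. The third is the sum of bounds and inequality (2) for $T\cap N_t$ and $V=N_t^-\setminus L$. ∎

Beyond this case, (2) no longer suffices. Take two inflows with setups and the rows $x_1\le\frac12$ and $x_1+x_2\le1$. The choice $T=\{1,2\}$, $(t_1,t_2)=(1,2)$ gives $x_1+x_2\le\frac12+\frac12z_2$. This cuts off the point $x=(\frac12,\frac12)$, $z=(1,\frac12)$, which satisfies (2) for both rows.

## 4 Convex hull results with setups in one direction

We now study $X_\le$ with any number of layers, under one of the following conditions.

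- **(↓)** There are $1\ge\rho_1\ge\dots\ge\rho_n\ge0$ such that $b_t-\rho_t$ is an integer for all $t\in[1,n]$.
- **(↑)** There are $0\le\rho_1\le\dots\le\rho_n\le1$ such that $b_t-\rho_t$ is an integer for all $t\in[1,n]$.

Thus the residues are monotone, where a zero residue may be read as 0 or 1. With three or more layers the network argument of Theorem 1 is unavailable, so we examine one objective at a time.

### 4.1 Optimal solutions over P

Assume that $u$ is finite and $P\neq\emptyset$. For $A\subseteq N$ and $t\in[0,n]$ define
$$
\sigma_A(t)=u(N_t^+\cap A)-u(N_t^-\setminus A),\qquad H_A^i(z)=\max_{t\in[0,n]}\big(\sigma_A(t)-b_t^i\big).
$$
Each $\sigma_A(t)$ is an affine function of $z$, so $H^i_A$ is convex.

A layer is feasible exactly when it is feasible with zero inflows and saturated outflows. Hence the projection $Z$ of $P$ on $z$ consists of the points of the unit cube with $H^i_\emptyset(z)=0$ for all $i$. If $b\ge0$, then $Z$ is the whole cube.

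Fix $w\in\mathbb R^N$. Let $w^1>\dots>w^K$ be its distinct positive values, and let $w^{K+1}=0$. Put $A_0=\emptyset$ and $A_k=\{j:w_j\ge w^k\}$ for $k\in[1,K]$. For $z\in Z$ let
$$
F(z)=\max\Big\{\sum_jw_j\epsilon_jx_j:(x,z)\in P\Big\}.
$$
Apply Lemma 1 to the network of Proposition 2, with $E=N\cup\{o\}$ and $w_o=0$. For $A\subseteq N$, minimizing the right-hand side of (6) gives
$$
g(A)=u(A\cap N^+)-\sum_i\lambda_iH_A^i(z).
$$
Also $g(A\cup\{o\})=u(N^-\setminus A)$, which is attained with zero inflows and saturated outflows. Therefore, for an affine function $\ell$,
$$
F(z)=\ell(z)-\sum_{k=1}^K\sum_{i=1}^m(w^k-w^{k+1})\,\lambda_i\,H^i_{A_k}(z). \tag{7}
$$

Let $\bar z\in Z$. Whenever two indices $t<t'$ both attain the maximum in $H^i_{A_k}(\bar z)$, we call
$$
\sigma_{A_k}(t')-\sigma_{A_k}(t)=b^i_{t'}-b^i_t \tag{8}
$$
a *tie equation* in the variables $z$. Here $k$ ranges over $[1,K]$ if $b\ge0$, and over $[0,K]$ otherwise. We say that $\bar z$ is *isolated for $w$* if it is the only solution of its tie equations together with the equations $z_j=\bar z_j$ for all integral $\bar z_j$.

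**Proposition 3**

*(i) For every $f\in\mathbb R^S$, the function $\sum_jw_j\epsilon_jx_j-fz$ has a maximizer over $P$ whose $z$-part is isolated for $w$.*

*(ii) If $b\ge0$ and some nonintegral $\bar z$ is isolated for $w$, then $P\ne\operatorname{conv}(X_\le)$.*

*Proof* (i) Let $\bar z$ be an extreme point of the set of maximizers of $F(z)-fz$ over $Z$. If it is not isolated, its equations hold on a line through $\bar z$. A short segment of this line centred at $\bar z$ lies in the cube.

On a sufficiently short segment, each $H^i_{A_k}$ with $k$ in the stated range coincides with any one of its affine pieces that is maximal at $\bar z$. For $k=0$ we may take the piece $t=0$, so the segment lies in $Z$. (If $b\ge0$, this is automatic.) By (7), $F$ is affine on the segment. The whole segment is then optimal, a contradiction.

(ii) Let $\bar x$ attain $F(\bar z)$. Suppose $(\bar x,\bar z)$ is a convex combination, with positive weights $\mu_\nu$, of points of $X_\le$ with setup vectors $z^\nu$. Then $F(\bar z)\le\sum_\nu\mu_\nu F(z^\nu)$. By (7) and convexity,
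$$
H^i_{A_k}(\bar z)=\sum_\nu\mu_\nu H^i_{A_k}(z^\nu)\qquad i\in[1,m],\ k\in[1,K].
$$
So every affine piece that is maximal at $\bar z$ is maximal at each $z^\nu$. Hence $z^\nu$ satisfies the tie equations of $\bar z$. It also agrees with the 0–1 coordinates of $\bar z$. Thus $z^\nu=\bar z$, which is impossible. ∎

### 4.2 Monotone residues

The next lemma shows that, for monotone residues, the tie equations can be replaced by equations with a network matrix.

**Lemma 2** *Let $J$ be a finite set with a node $t(j)\in[1,n]$ for each $j\in J$. Let $\bar z\in\mathbb R^J$ and $B_0\subseteq\dots\subseteq B_K\subseteq J$, and write*
$$
R(k,t,t')=\{j\in B_k:t<t(j)\le t'\}.
$$
*Let $v_0,\dots,v_K:[0,n]\to\mathbb R$ satisfy:*

*(a) $\bar z(R(k,t,t'))\equiv v_k(t')-v_k(t)\pmod 1$ for all $k$ and all $t<t'$;*

*(b) $v_{k+1}-v_k$ is nondecreasing for all $k<K$.*

*Call $R(k,t,t')$ tied if $t<t'$ both maximize $v_k-\mathbf 1_{[0,\tau]}$ for some $\tau\in[-1,n]$. If the incidence vectors of the tied sets span $\mathbb R^J$, then $\bar z$ is integral.*

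*Proof* Call $t$ a *record* of level $k$ if $v_k(t)\ge v_k(t')$ for all $t'>t$. The values of $v_k$ at successive records are nonincreasing. Let $M_k=\max v_k$. Let $p_k$ be the first record, so that $v_k(p_k)=M_k$. Let $q_k$ be the last index with $v_k(q_k)\ge M_k-1$. It is also a record.

*Step 1: monotonicity.* By (b), a record of level $k+1$ is a record of level $k$. Hence $p_k\le p_{k+1}$. We also have $q_k\le q_{k+1}$. This is clear if $p_{k+1}>q_k$, and otherwise it follows from
$$
v_{k+1}(q_k)-M_{k+1}\ \ge\ v_k(q_k)-v_k(p_{k+1})\ \ge\ -1 .
$$

*Step 2: two kinds of sets.* A *flat* of level $k$ is a set $R(k,t,t')$ where $t<t'$ are consecutive records of level $k$ with equal values. We regard flats as indexed by these triples. If $v_k(q_k)=M_k-1$, we call $W_k=R(k,p_k,q_k)$ a *window*. By (a), $\bar z$ has an integral sum on every flat and every window.

Let $t$ maximize $v_k-\mathbf 1_{[0,\tau]}$. If $t\le\tau$, then $v_k(t)=M_k$. If $t>\tau$, then $t$ is a record and $v_k(t)\ge M_k-1$. So the two ends of a tied set are records, and their values are either equal, or are $M_k$ and $M_k-1$.

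In the first case the tied set is a disjoint union of flats. In the second case $W_k$ is a window, and the tied set is obtained from it by removing disjoint flats. Hence the incidence vectors of the flats and windows span $\mathbb R^J$.

*Step 3: reduction.* Let $C$ be a flat of level $k$, and let $G$ be a flat or window of level $k'\ge k$. The ends of $G$ are records of level $k$, and $B_k\subseteq B_{k'}$. Therefore
$$
C\cap G\ne\emptyset\quad\Longrightarrow\quad C\subseteq G. \tag{9}
$$
Let $k(j)$ be the least level of a flat containing $j$, or $\infty$ if there is none. For a flat $C$ of level $k$ and a window $W_k$, put
$$
C'=\{j\in C:k(j)=k\},\qquad W_k'=\{j\in W_k:k(j)>k\}.
$$
The sets $C'$ are pairwise disjoint. By (9), a flat $G$ is the disjoint union of $G'$ and of sets $C'$ of lower level. Likewise, $W_k$ is the disjoint union of $W_k'$ and of sets $C'$ of level at most $k$.

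By induction on the level, $\bar z$ has an integral sum on every primed set. The incidence vectors of the primed sets still span $\mathbb R^J$. Let $\Gamma$ be the matrix with these vectors as rows.

*Step 4: $\Gamma$ is a network matrix.* Form a tree from the directed path $0\to1\to\dots\to K+1$ by adding, for each flat $C$ of level $k$, an arc from $k$ to a new leaf. Associate that arc with $C'$. If $W_k$ is a window, associate the arc $(k,k+1)$ with $W_k'$.

Fix $j\in J$. By Step 1, the levels $k$ satisfying
$$
j\in B_k,\qquad p_k<t(j)\le q_k,\qquad k<k(j)
$$
form an interval. If $k(j)$ is finite, then $p_k\le p_{k(j)}<t(j)$ for all $k\le k(j)$. In that case the interval is empty or ends at $k(j)-1$, and $j$ lies in exactly one set $C'$, which has level $k(j)$. If $k(j)=\infty$, then $j$ lies in no set $C'$.

In both cases column $j$ is the incidence vector of a directed path of the tree, possibly empty, restricted to the arcs that carry rows. So $\Gamma$ is a submatrix of a network matrix and is totally unimodular [13, Chap. 13]. It has full column rank and $\Gamma\bar z$ is integral. Hence $\bar z$ is integral. ∎

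**Theorem 2** *Suppose that $S\subseteq N^+$ and (↓) holds, or that $S\subseteq N^-$ and (↑) holds. Then $\operatorname{conv}(X_\le)$ is described by $0\le x\le u$, $z\le1$ and the inequalities (6).*

*Proof* By Observation 1 and Propositions 1, 2 and 3(i), it suffices to show that every isolated $\bar z$ is integral. Let $J$ index its fractional coordinates. The coefficient vectors of its tie equations, restricted to $J$, span $\mathbb R^J$. Below, $u$ and $\sigma$ are evaluated at $\bar z$. Note that
$$
\sigma_{A_{k+1}}(t)-\sigma_{A_k}(t)=u\big(N_t\cap(A_{k+1}\setminus A_k)\big) \tag{10}
$$
is nondecreasing in $t$.

In the first case put $\rho_0=1$ and $\beta_t=b_t-\rho_t$ for $t\in[0,n]$. Every layer then has the form $b^i=\beta+\mathbf 1_{[0,\tau]}$. Take
$$
B_k=J\cap A_k,\qquad v_k=\sigma_{A_k}-\beta .
$$
Condition (a) of Lemma 2 holds because $\beta$ and all $u_j$ with $j\notin J$ are integral. Condition (b) follows from (10). The restriction of each tie equation to $J$ is the incidence vector of a tied set. So $\bar z$ is integral on $J$, which means that $J=\emptyset$.

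In the second case put $\rho_0=0$ and again $\beta_t=b_t-\rho_t$. Now $b^i-\beta$ is the indicator of a final segment of $[0,n]$, possibly empty. We reverse both the nodes and the levels. Assign $j\in J$ to node $n+1-t(j)$, and take
$$
B_k=J\setminus A_{K-k},\qquad v_k(t)=\sigma_{A_{K-k}}(n-t)-\beta_{n-t}.
$$
Since $J\subseteq N^-$, condition (a) holds. By (10),
$$
v_{k+1}(t)-v_k(t)=-u\big(N_{n-t}\cap(A_{K-k}\setminus A_{K-k-1})\big),
$$
which is nondecreasing in $t$. Each tie equation restricts to the negative of the incidence vector of a tied set. Lemma 2 again gives $J=\emptyset$. ∎

Theorem 2 applies to classical lot-sizing when the demands fall short of whole batches by at most one batch in total.

**Corollary 2** *Suppose the demands $d_t$ satisfy $\sum_{t=1}^n(\lceil d_t\rceil-d_t)\le1$. Then the convex hull of*
$$
\{(x,z):x([1,t])\ge d([1,t])\ \ t\in[1,n],\quad 0\le x\le z,\quad z\in\{0,1\}^n\}
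$$
*is described by $0\le x\le z\le1$ and (6), with $N^+=\emptyset$, $N_t^-=[1,t]$ and $b_t=-d([1,t])$.*

*Proof* Condition (↑) holds with $\rho_t=\sum_{k\le t}(\lceil d_k\rceil-d_k)$. ∎

## 5 Necessity of the conditions

Call an instance of $X_\le$ *unit describable* if its convex hull is the solution set of inequalities whose coefficients on $x$ lie in $\{0,1,-1\}$. The coefficients on $z$ are unrestricted. The instances of $X_\le$ covered by Theorems 1 and 2 have this property.

**Theorem 3** *Let $(r_1,\dots,r_n)$ be a sequence of residues with at least two distinct nonzero values.*

*(i) Some instance of $X_\le$ with these residues, $S=N$ and $|N|=3$ is not unit describable.*

*(ii) If the sequence violates (↓), then some instance with $S\subseteq N^+$ and residues $(0,0,r_1,r_1,\dots,r_n,r_n)$ is not unit describable. If it violates (↑), the same holds with $S\subseteq N^-$.*

*Proof* All our instances have $b\ge0$ and finite $u$. We first show that such an instance is unit describable only if $P=\operatorname{conv}(X_\le)$.

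If $w\in\{0,\pm1\}^N$, then $K\le1$. After sorting the arcs by node and changing the signs of the outflow columns, each equation (8) has consecutive ones and an integral right-hand side. So every point isolated for $w$ is integral. By Proposition 3(i), every valid inequality for $X_\le$ with flow coefficients $0,\pm1$ is then valid for $P$.

By Proposition 3(ii), it now suffices to exhibit nonintegral isolated points. At each node not mentioned below we attach no arc and let the bound be 10 plus its residue. Such nodes never attain a maximum in $H_A^i$.

(i) Choose $t_1<t_2$ with distinct nonzero residues, and put $b_{t_1}=r_{t_1}$ and $b_{t_2}=r_{t_2}$. Attach inflow 1 to the node with the larger residue. Attach inflow 2 and outflow 3 to the other node. Take $w=(3,2,1)$ and $\bar z=(\frac12,\frac12,\frac12)$. The table gives, for each $k$, one layer and the values of $\sigma_{A_k}-b^i$ at $(0,t_1,t_2)$.

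| Case | $k$ | $(b^i_{t_1},b^i_{t_2})$ | Values | Tie equation |
|---|---|---|---|---|
| $r_{t_1}<r_{t_2}$ | 1 | $(0,0)$ | $(0,-\frac12,0)$ | $z_1=z_3$ |
| | 2 | $(0,1)$ | $(0,0,-\frac12)$ | $z_2=z_3$ |
| | 3 | $(1,1)$ | $(0,-\frac12,0)$ | $z_1+z_2=1$ |
| $r_{t_1}>r_{t_2}$ | 1 | $(1,0)$ | $(0,-\frac12,0)$ | $z_1=z_3$ |
| | 2 | $(0,0)$ | $(0,\frac12,\frac12)$ | $z_2=z_3$ |
| | 3 | $(1,1)$ | $(0,-\frac12,0)$ | $z_1+z_2=1$ |

In both cases $\bar z$ is isolated.

(ii) Suppose (↓) fails. We claim that $(0,r_1,\dots,r_n)$ has a subsequence congruent modulo 1 to $(\rho,\rho+\gamma,\rho+\delta)$, where $0\le\rho<1$ and $0<\gamma<\delta<1$.

If $0<r_t<r_{t'}$ for some $t<t'$, take $(0,r_t,r_{t'})$. Otherwise the nonzero entries are nonincreasing, and the first of them, $r_t$, exceeds the last, $r_{t'}$. Since (↓) fails, a zero lies between them, and we take $(r_t,0,r_{t'})$. This proves the claim.

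The doubled sequence therefore has nodes $1\le t_0<t_1<t_2<t_3$ to which we may give the bounds
$$
\rho,\qquad \rho+1,\qquad \rho+1+\gamma,\qquad \rho+1+\delta .
$$
Attach inflows $1,2,3,4$, with setups, to $t_1,t_3,t_2,t_1$ respectively. Attach inflow 5, without a setup and with $u_5=4$, to $t_0$. Take $w=(3,3,2,1,3)$ and $\bar z=(\frac12,\frac12,\frac12,1)$.

Each vector in the second column below occurs as a layer at $(t_0,t_1,t_2,t_3)$, after a common number $\eta\in\{0,1\}$ is added to its entries. The third column gives $\sigma_{A_k}-b^i$ at these nodes, less the constant $4-\eta$.

| $k$ | Layer | Values | Tie equation |
|---|---|---|---|
| 1 | $(0,1,1,1)$ | $(0,-\frac12,-\frac12,0)$ | $z_1+z_2=1$ |
| 2 | $(0,1,1,2)$ | $(0,-\frac12,0,-\frac12)$ | $z_1+z_3=1$ |
| 3 | $(0,1,2,2)$ | $(0,\frac12,0,\frac12)$ | $z_2+z_3=1$ |

The constant is positive, so index 0 is not a maximizer and these are indeed tie equations. Hence $\bar z$ is isolated.

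If (↑) fails, apply the claim to the residues of $-r_1,\dots,-r_n$. This gives nodes $t_0>t_1>t_2>t_3\ge1$ of the doubled sequence that can receive four bounds of the same form. Make arcs $1,2,3,4$ outflows with setups, attached to $t_0,t_2,t_1,t_0$ respectively. Attach inflow 5 to $t_3$. Take $w=(0,0,1,2,3)$ and the same $\bar z$.

Levels $1,2,3$ now reproduce rows $3,2,1$ of the table. The additive constant is $4-\eta-\bar z(N^-\setminus A_k)\ge\frac12$, so $\bar z$ is again isolated. ∎

## 6 Convex hull results for lot-sizing with sales and constant stock bounds

Particular instances may have a simple hull although their residues violate our conditions. The set in the conjecture of [14] is an example. For $a\le0\le b$, let $Y$ be defined by $s_0=0$ and
$$
s_t=s_{t-1}+x_t-y_t,\quad a\le s_t\le b,\quad0\le x_t\le z_t,\quad y_t\ge0,\quad z_t\in\{0,1\}\qquad t\in[1,n].
$$
For an interval $I=[k,l]\subseteq[1,n]$, put $\Delta_I=b$ if $k=1$ and $\Delta_I=b-a$ otherwise. Let $\lambda_I=\lceil \Delta_I\rceil-\Delta_I$.

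**Theorem 4** *For $a\le0\le b$, $\operatorname{conv}(Y)$ is described by its linear relaxation and the inequalities*
$$
s_l-s_{k-1}\le\lambda_I\lfloor \Delta_I\rfloor+x(I\setminus T)+(1-\lambda_I)z(T)\qquad T\subseteq I=[k,l]\subseteq[1,n]. \tag{11}
$$

*Proof* Let $Q$ be the polytope in the statement, and put
$$
\varphi_I(v)=\min\{v,\ \Delta_I,\ \lambda_I\lfloor \Delta_I\rfloor+(1-\lambda_I)v\}.
$$
This function equals $\min\{v,\Delta_I\}$ at the integers and is affine between consecutive integers. On the linear relaxation, $s_l-s_{k-1}-x(I\setminus T)$ is at most $\Delta_I$ and at most $z(T)$. So (11) is valid for $Y$, and on $Q$ we have
$$
s_l-s_{k-1}-x(I\setminus T)\le\varphi_I(z(T)). \tag{12}
$$

Since $s$ is determined by $x$ and $y$, it suffices to compare the maxima of an objective $\alpha x-hy-fz$ over $Q$ and over $Y$. Put $y_{n+1}=s_n$ and $h_{n+1}=x_{n+1}=s_{n+1}=0$. For real $\pi$ let
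$$
T_\pi=\{t\in[1,n]:\alpha_t>\pi\},\qquad L_\pi=\{t\in[1,n+1]:h_t>\pi\}.
$$
As $x([1,n])=y([1,n+1])$, we have $\alpha x-hy=\int_{-\infty}^\infty\big(x(T_\pi)-y(L_\pi)\big)\,d\pi$.

Sum the balance equations over each maximal interval $I=[k,l]$ of $L_\pi$. On $Q$ this gives
$$
\begin{aligned}
x(T_\pi)-y(L_\pi)&=x(T_\pi\setminus L_\pi)+\sum_I\big(s_l-s_{k-1}-x(I\setminus T_\pi)\big)\\
&\le z(T_\pi\setminus L_\pi)+\sum_I\gamma_I=:G_\pi(z).
\end{aligned} \tag{13}
$$
Here $\gamma_I=\varphi_I(z(T_\pi\cap I))$ if $l\le n$, by (12). If $l=n+1$, then $\gamma_I=-a$ for $k\ge2$ and $\gamma_I=0$ for $k=1$.

For integral $z$ and fixed $\pi$, the following feasible plan attains (13).

- In a period $t\le n$ outside $L_\pi$, produce $z_t$ and sell down to stock $a$.
- In an interval $I$ with $l\le n$, sell nothing, and produce only in $T_\pi\cap I$, as much as the setups and the bound $b$ allow.
- In an interval containing $n+1$, neither produce nor sell in the periods up to $n$.

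Put $G=\int G_\pi\,d\pi$. This is a finite nonnegative combination of the functions $G_\pi$, because $G_\pi=0$ for large $|\pi|$. By (13), $\alpha x-hy\le G(z)$ on $Q$.

For integral $z$, apply Lemma 1 to the path with its original bounds, using terminals with supplies $x_t$, $-y_t$ and $-s_n$. Since (13) is attained for every $\pi$, the lemma shows that $G(z)$ is the maximum of $\alpha x-hy$ over the points of $Y$ with setup vector $z$.

It remains to show that $G(z)-fz$ has an integral maximizer over the unit cube. As $\pi$ decreases, $T_\pi$ grows, and each maximal interval of $L_\pi$ stays inside a maximal interval. Hence the sets $T_\pi\cap I$ form a laminar family $\mathcal L$, and we can use the usual argument for laminar concave functions (cf. [10]).

Let $\bar z$ be a maximizer. The polytope
$$
\{z:0\le z\le1,\quad \lfloor\bar z(C)\rfloor\le z(C)\le\lceil\bar z(C)\rceil\ \ \text{for all }C\in\mathcal L\}
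$$
contains $\bar z$. It is integral because $\mathcal L$ is laminar, and $G$ is affine on it. One of its vertices is therefore a maximizer. Hence the maximum over $Q$ does not exceed the maximum over $Y$, and $Q=\operatorname{conv}(Y)$. ∎

After rescaling and replacing $T$ by $I\setminus T$, the cases $k\ge2$ and $k=1$ of (11) are the two families conjectured in [14].

## 7 Final remarks

In the setting of [14, Theorem 1], Theorems 1 and 3(i) determine exactly which residue sequences guarantee a description with flow coefficients $0,\pm1$. For setups in one direction, Theorem 3(ii) shows that the conditions of Theorems 1 and 2 together cannot be weakened to any condition that is unaffected by repeating entries of $(0,r_1,\dots,r_n)$. We have not classified every individual sequence in that case.

We also give no description of $\operatorname{conv}(X)$ for general residues. The first open case has two distinct nonzero residues and setups in both directions. It includes the example of [14, Sect. 6], whose scaled bounds have residues $0.6$ and $0.7$ and whose hull has a facet with flow coefficients of three different magnitudes.
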